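# SQUARE ROOTS AND SUBADDITIVITY: A SHORT PROOF OF THE PATH-KL GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of Diffusion-Aligned Embeddings (DAE) rests on one guarantee: two continuous-time random walks with small Path-KL divergence have close generators, and close semigroups at all times. We give a half-page proof. Generator closeness follows from $\log u\le u-1$ and one use of Cauchy–Schwarz. Semigroup closeness, at short and long times alike, follows from one matrix identity. The leading constant improves from $8+\sqrt2$ to $6$, and the bounds hold in a stronger norm. A short supplement recovers the explicit spectral constant of the original proof. Three examples show that the original statements need qualifications, all of which the original proof already uses.

## 1 INTRODUCTION

A two-dimensional picture of a large dataset is useful only if its neighborhoods and large-scale shape can be trusted. The DAE paper (Anonymous, n.d.) addresses this by comparing a random walk on the data graph with a random walk on the embedding. Its main result, Theorems 2.2 and 2.3 there, bounds the distance between the two walks by their relative entropy rate, called the Path-KL divergence.

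The original proof separates where a walker jumps from how long it waits. Waiting times are handled by a calculus lemma, Cauchy–Schwarz and a quadratic inequality. Destinations are handled by Pinsker's inequality and a second Cauchy–Schwarz step, and the two estimates are then recombined. The passage to semigroups uses Duhamel's formula and a mixing lemma based on uniformization and Perron–Frobenius theory.

To see why less is needed, picture a counter on each directed edge that records the walker's crossings per unit time. These counts reflect destinations and waiting times together. Once we take their square roots, the Path-KL dominates a squared Euclidean distance, and the generator bound is immediate. As for long times, the walker accumulates a bounded error during one mixing time and forgets half of all earlier error. The total is therefore at most twice the error of one mixing time.

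We state the guarantees in §2 and show why their qualifications are needed in §3. The proof of both theorems is Appendix A.

### 1.1 RELATED WORK

The only earlier proof we know is Appendix B of the DAE paper. Our ingredients are classical, and our contribution is to use them in place of that chain of lemmas. Passing from KL divergence to total variation through the Hellinger distance is standard for probability measures (Tsybakov, 2009, §2.4), and Leskelä (2024) treats such divergences for unnormalized measures. One could instead use an unnormalized Pinsker inequality (Kemperman, 1969; Borwein & Lewis, 1991), but that route again needs a calculus lemma and a quadratic inequality.

Controlling perturbations through a contraction coefficient is also well established (Seneta, 1988; Mitrophanov, 2003; 2005; Rudolf & Schweizer, 2018; see Zeifman et al., 2020, for a survey). Mitrophanov's bounds are the closest to our semigroup step, which applies the same idea in a stationary-weighted norm. The two norm inequalities in (2) and the centering $D_t\tilde\Pi=0$ have direct counterparts in the DAE proof. The variance estimate in Appendix B is the usual Poincaré argument (Saloff-Coste, 1997).

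## 2 PATH-KL AND CLOSENESS OF DIFFUSIONS

### 2.1 FORMAL SETTING

Let $Q$ be an irreducible generator on $n\ge2$ states, with stationary law $\pi$, semigroup $P_t=e^{tQ}$ and average exit rate $\bar\lambda=\sum_{i\ne j}\pi_iQ_{ij}$. Let $\Pi$ be the matrix whose rows all equal $\pi$, and write $\|B\|_\infty=\max_i\sum_j|B_{ij}|$. The distance to equilibrium and the mixing time are

$$d(s)=\tfrac12\|P_s-\Pi\|_\infty,\qquad \tau=\min\{s\ge0: d(s)\le\tfrac14\}.$$

The mixing time is finite because $P_s\to\Pi$ for every finite irreducible chain (Norris, 1997, Theorem 3.6.2; Appendix B also proves this). Tildes denote the same objects for a second irreducible generator $\tilde Q$.

**The Path-KL divergence.** Given its starting state, a path on $[0,T]$ that spends time $T_i$ at $i$ and jumps $N_{ij}$ times from $i$ to $j$ has density $\prod_{i\ne j}Q_{ij}^{N_{ij}}e^{-Q_{ij}T_i}$. Under $Q$ we have $\mathbb E N_{ij}=Q_{ij}\mathbb E T_i$ and $\mathbb E T_i/T\to\pi_i$. The expected log-likelihood ratio per unit time therefore tends to the familiar expression

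$$\mathcal E(Q\,\|\,\tilde Q)=\sum_{i\ne j}\pi_i\Big(Q_{ij}\log\frac{Q_{ij}}{\tilde Q_{ij}}-Q_{ij}+\tilde Q_{ij}\Big). \tag{1}$$

The logarithmic term is $0$ if $Q_{ij}=0$, and $+\infty$ if $Q_{ij}>0=\tilde Q_{ij}$.

**Norms.** Throughout, $\|\cdot\|$ denotes either one of

$$\|G\|_{\infty\to1,\pi}=\sup_{\|f\|_\infty\le1}\sum_i\pi_i|(Gf)_i|\quad\le\quad\|G\|_{1,\pi}=\sum_{i,j}\pi_i|G_{ij}|.$$

The DAE proofs use the smaller norm. By the triangle inequality and $\pi P_t=\pi$, both satisfy

$$\|P_tG\|\le\|G\|,\qquad \|GB\|\le\|G\|\,\|B\|_\infty. \tag{2}$$

### 2.2 MULTISCALE PRESERVATION GUARANTEES

**Theorem 2.1** (Generator Closeness). *If $\mathcal E(Q\,\|\,\tilde Q)\le\epsilon<\infty$, then*

$$\|Q-\tilde Q\|\le4\sqrt{\bar\lambda\epsilon}+2\epsilon.$$

*In particular, $\|Q-\tilde Q\|\le6\sqrt{\bar\lambda\epsilon}$ when $\epsilon\le\bar\lambda$.*

This controls the local jump rules of the embedded walk. The next theorem carries that control to every timescale.

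**Theorem 2.2** (Semigroup Closeness). *For all $t\ge0$,*

$$\|P_t-\tilde P_t\|\le\|Q-\tilde Q\|\,\min\{t,2\tilde\tau\}.$$

*In particular, $\|P_t-\tilde P_t\|\le6\sqrt{\bar\lambda\epsilon}\,\min\{t,2\tilde\tau\}$ when $\mathcal E(Q\,\|\,\tilde Q)\le\epsilon\le\bar\lambda$.*

These are the DAE guarantees with $C_1=C_2=6$ and $C_3=2\tilde\tau$. No reversibility is assumed.

**Relation to the original statements.** The main text of the DAE paper omits the condition $\epsilon\le\bar\lambda$ and calls $C_3$ absolute. Read literally, those statements are false (§3). Its appendix imposes the condition and lets $C_3$ depend on the chain, as we do.

That appendix also gives explicit forms of the semigroup bound (Theorem B.7 there). Our proof yields these too. Let $\tilde\gamma$ be the minimum of $-\langle g,\tilde Qg\rangle$ over real mean-zero unit vectors $g\in L^2(\tilde\pi)$.

**Proposition 2.3** (Other Saturation Constants). *We have $\tilde\gamma>0$ and, for all $t\ge0$,*

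$$\|P_t-\tilde P_t\|\le\|Q-\tilde Q\|\int_0^t\min\{1,2\tilde d(s)\}\,ds\le\|Q-\tilde Q\|\min\Big\{t,\frac1{\tilde\gamma}\sqrt{\frac1{\tilde\pi_{\min}}-1}\Big\}. \tag{3}$$

*Moreover, Theorem 2.2 remains true with $2\tau/\pi_{\min}$ in place of $2\tilde\tau$.*

The DAE paper uses the rate $\alpha(1-\rho)$, where $\rho$ bounds the $L^2$ norm of $R=I+\tilde Q/\alpha$ on mean-zero functions. For a mean-zero unit vector $g$,

$$-\langle g,\tilde Qg\rangle=\alpha(1-\langle g,Rg\rangle)\ge\alpha(1-\rho).$$

Hence $\tilde\gamma\ge\alpha(1-\rho)$, and (3) implies both upper bounds of Theorem B.7. Here we take the constants of that theorem to be those of $\tilde Q$, as its proof requires and Example 3.3 confirms. The last claim of the proposition shows that a different $C_3$ can be chosen from the data graph alone, uniformly over all embeddings.

The theorems are proved in Appendix A and the proposition in Appendix B.

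## 3 EXAMPLES

We ask three questions. Can the condition $\epsilon\le\bar\lambda$ be dropped? Can $C_3$ be absolute? Can the spectral constant be computed from $Q$ in place of $\tilde Q$? Each answer is no. In all three examples, $\epsilon=\mathcal E(Q\,\|\,\tilde Q)$.

**Example 3.1** (Speeding up one walk). Let $\tilde Q=(1+r)Q$ with $r>0$. Then

$$\|Q-\tilde Q\|=r\|Q\|,\qquad \epsilon=\bar\lambda\big(r-\log(1+r)\big).$$

As $r\to\infty$, the ratio $\|Q-\tilde Q\|/\sqrt{\bar\lambda\epsilon}$ diverges, so the pure square-root bound needs a restriction on $\epsilon/\bar\lambda$. The semigroup bound needs one too, since dividing it by $t$ and letting $t\to0$ gives the generator bound. Also, $\epsilon\sim\bar\lambda r^2/2$ as $r\to0$, so no bound linear in $\epsilon$ is possible. Any occurrence of $\sqrt{\bar\lambda}\,\epsilon$ in the original bounds must be read as $\sqrt{\bar\lambda\epsilon}$.

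**Example 3.2** (Slowing down both walks). Fix $Q\ne\tilde Q$ with $\epsilon\le\bar\lambda$, and multiply both generators by $c>0$. This preserves the condition $\epsilon\le\bar\lambda$ and the positive number $\sup_t\|P_t-\tilde P_t\|$, but multiplies $\sqrt{\bar\lambda\epsilon}$ by $c$. Letting $c\to0$ shows that $C_2$ and $C_3$ cannot both be absolute.

**Example 3.3** (Turning a rare state into a trap). For small $q>0$, let $\pi=(1-q-q^2,\,q,\,q^2)$ and $Q=\Pi-I$. Taking $\alpha=1$ and $\rho=0$ gives this chain the rate $\alpha(1-\rho)=1$. Obtain $\tilde Q$ by multiplying the third row of $Q$ by $q^2$. Then $\tilde\pi$ is proportional to $(\pi_1,\pi_2,1)$, so $\tilde\pi_3>1/2$ and

$$\lim_{t\to\infty}\|P_t-\tilde P_t\|=\sum_j|\pi_j-\tilde\pi_j|\ge1-2q^2.$$

As $q\to0$, we have $\bar\lambda\sim2q$ and $\epsilon\sim2q^2\log(1/q)$. Thus $\epsilon\le\bar\lambda$ for small $q$, and yet

$$\sqrt{\bar\lambda\epsilon}\,\sqrt{1/\pi_{\min}-1}\sim2\sqrt{q\log(1/q)}\to0.$$

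## 4 CONCLUSION

Splitting the Path-KL into jump choices and waiting times helps to interpret it, but its guarantees are easier to prove edge by edge. Square roots give generator closeness, and the semigroup law extends it to all times. The resulting bounds have a smaller leading constant, cover every finite value of the divergence, and saturate at twice the mixing time.

## REFERENCES

Anonymous. DAE: Diffusion-Aligned Embeddings. Manuscript, n.d.

J. M. Borwein and A. S. Lewis. Convergence of best entropy estimates. *SIAM Journal on Optimization*, 1, 1991.

J. H. B. Kemperman. On the optimum rate of transmitting information. *Annals of Mathematical Statistics*, 40, 1969.

L. Leskelä. Information divergences and likelihood ratios of Poisson processes and point patterns. arXiv:2404.00294, 2024.

A. Yu. Mitrophanov. Stability and exponential convergence of continuous-time Markov chains. *Journal of Applied Probability*, 40, 2003.

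A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42, 2005.

J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018. arXiv:1503.04123.

L. Saloff-Coste. Lectures on finite Markov chains. In *Lecture Notes in Mathematics* 1665. Springer, 1997.

E. Seneta. Perturbation of the stationary distribution measured by ergodicity coefficients. *Advances in Applied Probability*, 20, 1988.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. Zeifman, V. Korolev, and Y. Satin. Two approaches to the construction of perturbation bounds for continuous-time Markov chains. *Mathematics*, 8, 2020. arXiv:1911.03355.

## A PROOFS OF THEOREMS 2.1 AND 2.2

*Proof of Theorem 2.1.* For $i\ne j$, put $x_{ij}=\sqrt{\pi_iQ_{ij}}$ and $y_{ij}=\sqrt{\pi_i\tilde Q_{ij}}$. For $a,b>0$, the inequality $\log(b/a)\le b/a-1$ gives

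$$a^2\log\frac{a^2}{b^2}-a^2+b^2\ \ge\ 2a(a-b)-a^2+b^2=(a-b)^2,$$

and the two ends are equal when $a=0$. Summing over the terms of (1) yields $\|x-y\|_2^2\le\epsilon$ in the Euclidean norm. Also $\|x\|_2^2=\bar\lambda$.

The rows of $Q-\tilde Q$ sum to zero, so its diagonal contributes no more to $\|Q-\tilde Q\|_{1,\pi}$ than its other entries do. By Cauchy–Schwarz and $x+y=2x+(y-x)$,

$$\|Q-\tilde Q\|\le2\sum_{i\ne j}|x_{ij}^2-y_{ij}^2|\le2\|x-y\|_2\,\|x+y\|_2\le2\sqrt\epsilon\,\big(2\sqrt{\bar\lambda}+\sqrt\epsilon\big).\qquad\square$$

*Proof of Theorem 2.2.* Put $D_t=P_t-\tilde P_t$ and $\Delta=\|Q-\tilde Q\|$. The semigroup law gives

$$D_{t+s}=P_tD_s+D_t\tilde P_s.$$

The rows of $D_t$ sum to zero, so $D_t\tilde\Pi=0$, and we are free to replace $\tilde P_s$ here by $\tilde P_s-\tilde\Pi$. By (2),

$$\|D_{t+s}\|\le\|D_s\|+\beta(s)\|D_t\|,\qquad \beta(s):=\min\{1,2\tilde d(s)\}. \tag{4}$$

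Since $\beta\le1$, we get $\|D_t\|\le m\|D_{t/m}\|$ for every integer $m\ge1$. Letting $m\to\infty$ and using $D_h/h\to Q-\tilde Q$ as $h\to0$ gives $\|D_t\|\le t\Delta$.

Now let $M=\sup_t\|D_t\|\le2$. For every $t$ we have $\|D_t\|\le\tilde\tau\Delta+M/2$. For $t\le\tilde\tau$ this follows from the linear bound, and for $t>\tilde\tau$ from (4) with $s=\tilde\tau$. Hence $M\le\tilde\tau\Delta+M/2$, that is, $M\le2\tilde\tau\Delta$. $\square$

## B PROOF OF PROPOSITION 2.3

*Proof.* Iterating (4) in steps of length $h=t/m$ gives

$$\|D_t\|\le\frac{\|D_h\|}{h}\sum_{k=0}^{m-1}h\,\beta(kh)\ \longrightarrow\ \Delta\int_0^t\beta(s)\,ds\qquad(m\to\infty),$$

because $\beta$ is continuous. This is the first inequality in (3).

For the second, work in $L^2(\tilde\pi)$. Stationarity gives

$$-\langle g,\tilde Qg\rangle=\tfrac12\sum_{i\ne j}\tilde\pi_i\tilde Q_{ij}(g_i-g_j)^2.$$

By irreducibility this is positive for nonconstant $g$, so $\tilde\gamma>0$ by compactness. Given $\|f\|_\infty\le1$, the function $u_s=(\tilde P_s-\tilde\Pi)f$ has mean zero and satisfies

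$$\langle u_0,u_0\rangle\le1,\qquad \frac{d}{ds}\langle u_s,u_s\rangle=2\langle u_s,\tilde Qu_s\rangle\le-2\tilde\gamma\langle u_s,u_s\rangle.$$

Hence $\langle u_s,u_s\rangle\le e^{-2\tilde\gamma s}$, and Cauchy–Schwarz gives

$$|u_s(i)|=\big|\langle u_s,\mathbf 1_{\{i\}}/\tilde\pi_i-1\rangle\big|\le e^{-\tilde\gamma s}\sqrt{1/\tilde\pi_i-1}.$$

Maximizing over $f$ and $i$ shows that $2\tilde d(s)\le e^{-\tilde\gamma s}\sqrt{1/\tilde\pi_{\min}-1}$. Integrating this bound, and the bound $\beta\le1$, completes (3).

For the last claim, exchange the two chains:

$$D_{t+\tau}=\tilde P_tD_\tau+D_t(P_\tau-\Pi).$$

Since $(\pi\tilde P_t)_j\le1\le\pi_j/\pi_{\min}$, we have $\|\tilde P_tD_\tau\|\le\|D_\tau\|/\pi_{\min}$. As in Appendix A, $M\le\tau\Delta/\pi_{\min}+M/2$, so $M\le2\tau\Delta/\pi_{\min}$. $\square$
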